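# On the Conjugate Gradient Solution of Indefinite Systems with Regularized Constraint Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

The preconditioned conjugate gradient (PCG) method for a saddle point matrix $M$ reduces to a positive definite iteration when the preconditioner $P$ reproduces the constraint blocks exactly and the starting point is feasible. A regularized factorization of $P$ destroys this reduction. We analyse the unmodified method under a weaker hypothesis: for some $\tau\ge0$, the matrix $M-\tau MP^{-1}M$ is semidefinite on an invariant subspace containing the initial error, and $P^{-1}M$ is positive with respect to this form. The known theory is the case $\tau=0$.

In exact arithmetic, and until a breakdown occurs, one of any two consecutive iterates is optimal in the induced seminorm up to an explicit factor, which cannot be reduced in general. Explicit weighted averages of the iterates are exactly optimal. For a regularized constraint preconditioner the hypothesis holds from every starting point, provided that the positive definite leading block of $P$ does not exceed that of $M$. When the reduced Hessian is positive definite, scaling and augmentation can enforce this ordering without a new factorization. If $P^{-1}M$ has order at least three and simple eigenvalues, a two-step estimate holds for all starting points if and only if $M-\tau MP^{-1}M$ is definite for some real $\tau$.

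**Keywords:** Preconditioned Conjugate Gradient Method, Indefinite Preconditioners, Regularization, Saddle Point Systems.

## 1 Introduction

We study the linear system

$$Mv=\begin{pmatrix}c\\ b\end{pmatrix},\qquad M=\begin{pmatrix}H&A^T\\ A&0\end{pmatrix},\qquad v=\begin{pmatrix}x\\ y\end{pmatrix},\tag{1}$$

where $H$ is symmetric of order $n$ and $A$ is $m\times n$. It expresses the optimality conditions for minimizing $\frac12x^THx-c^Tx$ subject to $Ax=b$, and interior-point methods solve such a system at every step. The solution $v_*$ is unique under the usual assumption

(A1) $A$ has rank $m$ and $Z^THZ\succ0$, where the columns of $Z$ are a basis of the null space of $A$.

We apply the PCG method to (1) with the preconditioner

$$P=\begin{pmatrix}G&A^T\\ A&-R\end{pmatrix},\qquad G\succ0,\quad R=R^T.\tag{2}$$

For $R=0$ and $Ax_0=b$, Bonettini, Ruggiero and Tinti [3, Theorems 2.2 and 3.2], extending Lukšan and Vlček [15], show that the primal iterates are those of the PCG method for $Z^THZ$ with preconditioner $Z^TGZ$. The error is then minimal over a Krylov space and obeys the Chebyshev estimate. Related analyses are given in [10], [16], [11] and [8]. All these reductions require $M$ and $P$ to have the same second block row.

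The implementation in [3], however, regularizes small pivots as in [1], and therefore uses (2) with $R\succeq0$. For $R\ne0$ the iterates leave the feasible set, both quadratic forms in the recurrences are indefinite, and the reduction no longer applies.

The established remedy is to change the algorithm. Following Bramble and Pasciak [4], one runs conjugate gradients in a special inner product in which $P^{-1}M$ is self-adjoint and positive. See [9] and [17] for preconditioners of the form (2), and [14] and [12] for other choices. For the unchanged recurrences, the closest results we know are those of Bank and Chan [2], whose best approximation estimate assumes inf-sup conditions on the Krylov spaces, and the asymptotic results of Derevyagin and Derkach [7] on Padé approximants of definitizable functions.

Here we prove a priori estimates for the unchanged algorithm. Section 2 introduces a semidefiniteness hypothesis (D), which includes the setting of [3]. Under (D) we extend the equivalence with a positive definite iteration (Theorem 2.1) and bound the errors of the iterates themselves (Theorems 2.2 and 2.3). Theorem 2.4 gives a converse for simple eigenvalues. Section 3 verifies (D) for (2), for every starting point, when $G\preceq H$ and $R\succeq0$, and shows how to obtain this ordering from (A1). Section 4 contains examples on sharpness, and one in which the errors grow geometrically when the ordering fails. Arithmetic is exact throughout.

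## 2 The preconditioned conjugate gradient method

In this section $M$ and $P$ may be any real symmetric nonsingular matrices.

**Algorithm 2.1** *Given $v_0$ with residual $r_0$, set $p_0=g_0=P^{-1}r_0$ and $\nu_0=r_0^Tg_0$. For $j=0,1,\dots$ compute*

$$\begin{aligned}
&\delta_j=p_j^TMp_j, &&\alpha_j=\nu_j/\delta_j,\\
&v_{j+1}=v_j+\alpha_jp_j, &&r_{j+1}=r_j-\alpha_jMp_j,\\
&g_{j+1}=P^{-1}r_{j+1}, &&\nu_{j+1}=r_{j+1}^Tg_{j+1},\\
&\beta_j=\nu_{j+1}/\nu_j, &&p_{j+1}=g_{j+1}+\beta_jp_j.
\end{aligned}$$

We say that $v_k$ *is computed* if $\nu_j\delta_j\ne0$ for all $j<k$. A *breakdown* occurs if $\nu_j\delta_j=0$ while $v_j\ne v_*$. Put

$$T=P^{-1}M,\qquad e_j=v_*-v_j,\qquad V_k=\operatorname{span}\{Te_0,\dots,T^ke_0\},\qquad V_0=\{0\}.$$

All the matrices $MT^j$ are symmetric. Moreover $g_j=Te_j$, $e_j=\varphi_j(T)e_0$ and $p_j=T\psi_j(T)e_0$, where the polynomials

$$\varphi_0=\psi_0=1,\qquad \varphi_{j+1}(t)=\varphi_j(t)-\alpha_jt\psi_j(t),\qquad \psi_{j+1}=\varphi_{j+1}+\beta_j\psi_j\tag{3}$$

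have degree equal to their index. The orthogonality relations of [13] do not depend on definiteness, and we use them in the following form.

**Lemma 2.1** *Suppose that $v_k$ is computed.*

*(a) The vectors $e_k\in e_0+V_k$ and $p_k$ are $M$-orthogonal to $V_k$, and $e_i^TMg_j=g_i^TPg_j=0$ for distinct $i,j\le k$.*

*(b) If $i\le k$ and $u\in e_0+V_k$ is $M$-orthogonal to $V_i$, then $u$ is an affine combination of $e_i,\dots,e_k$.*

*(c) The iterate $v_{k+1}$ is computed if and only if the Gram determinants of $Te_0,\dots,T^{k+1}e_0$ with respect to $M$ and $P$ are both nonzero.*

**Proof.** Let $j<k$ and assume that $e_j$ and $p_j$ are $M$-orthogonal to $V_j$. Since $p_j-g_j\in V_j$, we have $e_j^TMp_j=\nu_j$. Hence $e_{j+1}$ is $M$-orthogonal to $V_{j+1}=V_j+\operatorname{span}\{p_j\}$. Then $g_{j+1}=Te_{j+1}$ is $M$-orthogonal to $V_j$, and

$$g_{j+1}^TMp_j=e_{j+1}^TM(g_j-g_{j+1})/\alpha_j=-\beta_j\delta_j.$$

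Thus $p_{j+1}$ is $M$-orthogonal to $V_{j+1}$, and (a) follows by induction.

In (b), the vector $u-e_i\in V_k$ is $M$-orthogonal to $p_0,\dots,p_{i-1}$. It is therefore a combination of the vectors $p_j=(e_j-e_{j+1})/\alpha_j$ with $i\le j<k$.

The two Gram matrices in (c) are congruent to $\operatorname{diag}(\delta_0,\dots,\delta_k)$ and $\operatorname{diag}(\nu_0,\dots,\nu_k)$. □

Our hypothesis is the following.

(D) There are a $T$-invariant subspace $\mathcal S$ containing $e_0$, a number $\tau\ge0$ and a sign such that

$$\langle u,u'\rangle=\pm\,u^TM(I-\tau T)u'$$

is positive semidefinite on $\mathcal S$. Moreover, there are $0<\lambda_-\le\lambda_+$ such that $\lambda_-\langle u,u\rangle\le\langle Tu,u\rangle\le\lambda_+\langle u,u\rangle$ on $\mathcal S$.

We write $\|u\|=\langle u,u\rangle^{1/2}$, and $\|\cdot\|_2$ for the Euclidean norm. The word *orthogonal*, when unqualified, refers to $\langle\cdot,\cdot\rangle$. Set

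$$\Lambda=\tau\lambda_+,\qquad \kappa=\frac{\lambda_+}{\lambda_-},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \varepsilon_k=\min_{u\in e_0+V_k}\|u\|.$$

The minimizers are the vectors of $e_0+V_k$ orthogonal to $V_k$, and $f_k$ denotes one of them. On the quotient of $\mathcal S$ by the vectors of zero seminorm, $T$ induces a self-adjoint operator with spectrum in $[\lambda_-,\lambda_+]$. The classical Chebyshev bound therefore gives

$$\varepsilon_k\le2\rho^k\|e_0\|.\tag{4}$$

Since $(I-\tau T)V_{j-1}\subset V_j$, Lemma 2.1(a) also shows that

$$e_j\ \text{is orthogonal to}\ V_{j-1}\qquad(j\ge1).\tag{5}$$

If $\tau=0$, then $e_k$ is orthogonal to all of $V_k$, so $\|e_k\|=\varepsilon_k$. This case contains Theorem 2.2 of [3]. Indeed, assume (A1), $R=0$ and $Ax_0=b$, and take $\mathcal S=\{(x,y):Ax=0\}$. The squared seminorm is $x^THx$, and $T$ acts on the coordinates of $x$ in the basis $Z$ as $(Z^TGZ)^{-1}Z^THZ$. The equality $\|e_k\|=\varepsilon_k$ is then the property that characterizes the PCG iterates of the reduced system.

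**Remark.** Under (D), breakdowns are exceptional in the following sense. Let $z_1,\dots,z_d\in\mathcal S$ be eigenvectors of nonzero seminorm for distinct eigenvalues of $T$. If $e_0=z_1+\dots+z_k$, both $M$ and $P$ are nondegenerate on $V_k=\operatorname{span}\{z_1,\dots,z_k\}$. The determinants in Lemma 2.1(c) of order at most $d$ are thus nonzero polynomials in $e_0$, so $v_d$ is computed for almost every $e_0\in\mathcal S$. If the form is definite on $\mathcal S$, we may take $d$ equal to the number of distinct eigenvalues of $T$ on $\mathcal S$. Then $e_0\in V_d$, and $v_d=v_*$.

### 2.1 Equivalence with a positive definite iteration

For $\tau>0$ the minimizing property passes from the iterates to their weighted averages. The weights need only the scalar recurrences (3) at $t=1/\tau$.

**Theorem 2.1** *Assume (D) with $\tau>0$. Let $k\ge1$, and suppose that $v_k$ is computed, $\nu_k\ne0$ and $\varepsilon_{k-1}>0$. Put $\omega_j=\varphi_j(1/\tau)/\nu_j$. Then $\omega_0+\dots+\omega_k\neq0$, and*

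$$\hat v_k=\frac{\omega_0v_0+\dots+\omega_kv_k}{\omega_0+\dots+\omega_k}\qquad\text{satisfies}\qquad\|v_*-\hat v_k\|=\varepsilon_k.$$

**Proof.** Let $\Phi=\sum_{j\le k}\omega_j\varphi_j$ and $u=\Phi(T)e_0$. By Lemma 2.1(a), the identity

$$u^TMT\,p(T)e_0=p(1/\tau)$$

holds for $p=\varphi_0,\dots,\varphi_k$, and hence for every polynomial of degree at most $k$. Taking $p=(1-\tau t)\chi$ with $\deg\chi\le k-1$ shows that $u$ is orthogonal to $V_k$.

Suppose that $\Phi(0)=\sum\omega_j$ vanishes. Then $\Phi=t\chi$ with $\deg\chi\le k-1$, and $\chi\ne0$ because $\omega_0\ne0$. Now $u\in V_k$, so $\|u\|=0$. Since $T$ is invertible on the quotient space, we may divide $\Phi$ by a power of $t$ and normalize it at $t=0$. This gives $\varepsilon_{k-1}=0$, a contradiction.

Hence $v_*-\hat v_k=u/\Phi(0)$ belongs to $e_0+V_k$ and is orthogonal to $V_k$. □

When the form is definite, $\hat v_k$ is thus the conjugate gradient iterate for the preconditioned system in the inner product $\pm(P-\tau M)$. The polynomial $\Phi$ is a kernel polynomial in the sense of [18], and the averaging is analogous to residual smoothing [19].

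### 2.2 Estimates for the iterates

The next theorem is our main result. It concerns the iterates exactly as Algorithm 2.1 produces them, so $\tau$ need not be known.

**Theorem 2.2** *Assume (D), and suppose that $v_{k+1}$ is computed. Then*

$$\min\{\|e_k\|,\|e_{k+1}\|\}\le\Gamma(\Lambda)\,\varepsilon_k\le2\,\Gamma(\Lambda)\,\rho^k\|e_0\|,\tag{6}$$

*where*

$$\Gamma(\Lambda)=\frac{\Lambda+\sqrt{\Lambda^2+(2-\Lambda)^2}}2.$$

**Proof.** The second inequality is (4). The case $\tau=0$, for which $\Gamma=1$, was settled above. Let $\tau>0$ and put

$$f=f_k,\qquad a=e_k-f,\qquad a'=e_{k+1}-f.$$

Since $a\in V_k$, the choice of $f$ and (5) give $\langle a,f\rangle=\langle a,a'\rangle=0$.

The vector $(I-\tau T)f$ lies in $e_0+V_{k+1}$ and is $M$-orthogonal to $V_k$. By Lemma 2.1(b), for some real $\vartheta$,

$$(I-\tau T)f=(1-\vartheta)e_k+\vartheta e_{k+1},\qquad\text{that is,}\qquad-\tau Tf=(1-\vartheta)a+\vartheta a'.\tag{7}$$

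This is a form of Christoffel's formula [18]. The spectrum of $\tau T$ on the quotient space lies in $[0,\Lambda]$, so $\|\tau Tf\|^2\le\Lambda\langle\tau Tf,f\rangle$. With $s=-\langle a',f\rangle$, this reads

$$(1-\vartheta)^2\|a\|^2+\vartheta^2\|a'\|^2\le\Lambda\vartheta s.\tag{8}$$

If $\varepsilon_k=0$, then $s=0$. One of $\|a\|$ and $\|a'\|$ then vanishes, and (6) holds.

Otherwise normalize so that $\|f\|=1$. Write $\Gamma=\Gamma(\Lambda)>1$ and $X=\Gamma^2-1$. The definition of $\Gamma$ gives

$$4X\Big(1-\frac{\Lambda}{1+\Gamma}\Big)=\Lambda^2.\tag{9}$$

Suppose that both errors exceed $\Gamma$. From $\|e_k\|^2=1+\|a\|^2$, from $\|e_{k+1}\|^2=1-2s+\|a'\|^2$, and from the Cauchy–Schwarz inequality, we obtain

$$\|a\|^2>X,\qquad\|a'\|^2\ge Y(s):=\max\{X+2s,\ s^2\}.\tag{10}$$

The quadratic inequality (8) has a real solution $\vartheta$, so its discriminant is nonnegative. This means that

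$$4\|a\|^2\big(\|a'\|^2-\Lambda s\big)\le\Lambda^2s^2.\tag{11}$$

We claim that, for every real $s$,

$$4X\big(Y(s)-\Lambda s\big)\ge\Lambda^2s^2.\tag{12}$$

There are three ranges to consider.

- If $s\ge1+\Gamma$, then $Y(s)=s^2$, and (12) follows from (9).
- If $s\le1-\Gamma$, then $Y(s)=s^2$ and $s<0$, and it suffices that $4X\ge\Lambda^2$, which also follows from (9).
- On $[1-\Gamma,1+\Gamma]$ we have $Y(s)=X+2s$. The left side of (12) minus the right side is concave there and nonnegative at both endpoints.

This proves (12). Together with $Y(0)=X>0$, it shows that $Y(s)-\Lambda s>0$ for all $s$. Hence (10) and (12) give $4\|a\|^2(\|a'\|^2-\Lambda s)>\Lambda^2s^2$, which contradicts (11). □

Example 4.1 shows that $\Gamma(\Lambda)$ is the best constant for every $\Lambda>1$, and that no such bound holds for a single iterate. For large $\Lambda$ the constant grows linearly. A longer group of iterates reduces this growth to $\Lambda^{1/4}$.

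**Theorem 2.3** *Assume (D) with $\tau>0$, and let $w=\lceil\frac\pi4\sqrt\Lambda\,\rceil$. If $i\ge1$ and $v_{i+2w-1}$ is computed, then*

$$\min_{i\le j<i+2w}\|e_j\|\le\sqrt{8w+1}\;\varepsilon_i.$$

**Proof.** Let $l=i+2w-1$, let $\mathcal C_w$ be the Chebyshev polynomial of degree $w$, and put

$$p(t)=\mathcal C_w\Big(1-2\tau t\sin^2\frac{\pi}{4w}\Big).$$

Then $p(0)=1$ and $p(1/\tau)=0$. Also $|p|\le1$ on $[0,\lambda_+]$, because $\Lambda\sin^2\frac\pi{4w}\le1$. Hence $u=p(T)f_{i+w-1}$ lies in $e_0+V_l$ and satisfies $\|u\|\le\varepsilon_i$.

Write $p=(1-\tau t)\chi$. For $z\in V_i$ we have $\chi(T)z\in V_{i+w-1}$, and so

$$z^TMu=\pm\langle\chi(T)z,f_{i+w-1}\rangle=0.$$

By Lemma 2.1(b), $u=\sum_{j=i}^l\theta_je_j$ with $\sum\theta_j=1$. Let $\Theta_j=\theta_i+\dots+\theta_j$ and $\Theta_{i-1}=0$.

By (5), the vectors $a_j=e_j-f_j$ and $d_j=f_{j-1}-f_j$ belong to $V_j$ and are orthogonal to $V_{j-1}$. Therefore

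$$u=f_l+\sum_{j=i}^l\big(\theta_ja_j+\Theta_{j-1}d_j\big),\qquad f_i=f_l+\sum_{j=i+1}^ld_j$$

are orthogonal decompositions of two vectors of seminorm at most $\varepsilon_i$.

Let $l'\le l$ be the first index with $|\Theta_{l'}|\ge1$. Since $|\Theta_{j-1}|<1$ for $j\le l'$, the triangle inequality gives

$$\Big(\sum_{j=i}^{l'}\theta_j^2\|a_j\|^2\Big)^{1/2}\le\|u\|+\|f_i\|\le2\varepsilon_i.$$

On the other hand, $\sum_{j=i}^{l'}\theta_j^2\ge\Theta_{l'}^2/(2w)\ge1/(2w)$. Thus $\|a_j\|^2\le8w\varepsilon_i^2$ for some $j$. For this index, $\|e_j\|^2=\varepsilon_j^2+\|a_j\|^2\le(8w+1)\varepsilon_i^2$. □

A square root of the number of steps also appears in the comparison of Galerkin and minimal residual iterates for a definite inner product [5].

### 2.3 Necessity of a definite combination

For pairs with simple eigenvalues we can decide exactly when a two-step estimate holds.

**Theorem 2.4** *Suppose that $T$ has order at least three and only simple eigenvalues. The following statements are equivalent.*

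*(i) The matrix $M(I-\tau T)$ is definite for some real $\tau$.*

*(ii) There is a constant $c_0$ such that, for every starting point and every $k$ for which $v_{k+1}$ is computed,*

$$\min\{\|e_k\|_2,\|e_{k+1}\|_2\}\le c_0\min_{u\in e_0+V_k}\|u\|_2.$$

**Proof.** Under (i), $\|\cdot\|$ is a norm. The derivation of (7) and of $\langle a,a'\rangle=0$ used neither the sign of $\tau$ nor the bounds $\lambda_\pm$. Since $(1-\vartheta)^2+\vartheta^2\ge\frac12$, we get $\min\{\|a\|,\|a'\|\}\le\sqrt2\,\|\tau T\|\,\varepsilon_k$. The equivalence of norms gives (ii).

Now suppose that (i) fails. Let $z_i$ be eigenvectors for the eigenvalues $\lambda_i$, chosen real or in conjugate pairs. Then $z_i^TMz_j=0$ for $i\ne j$, and $s_i=z_i^TMz_i\ne0$. For a real vector $g=\sum\xi_iz_i$,

$$g^TM\chi(T)g=\sum_i\xi_i^2s_i\,\chi(\lambda_i).\tag{13}$$

At a nonreal pair of eigenvalues, the weights $\xi_i^2s_i$ can be any conjugate pair. At a real eigenvalue, the weight can be zero or any number with the sign of $s_i$.

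If all eigenvalues are real, the signs of the $s_i$ change at least twice along the ordered spectrum. Otherwise (i) would hold with $\tau=0$, or with $1/\tau$ in the gap where the sign changes. In this case we select three eigenvalues with alternating signs. If there is a nonreal pair, we select it together with a real eigenvalue or a second pair.

In either case there is a real vector $g_*$ for which (13) is, up to sign, the divided difference of $\chi$ at the selected points. This divided difference vanishes for $\chi=1$ and $\chi=t$, but not for $\chi=1/t$. Writing $m_j(g)=g^TMT^jg$, we have

$$m_0(g_*)=m_1(g_*)=0,\qquad m_{-1}(g_*)\ne0.$$

In particular $g_*$ is not an eigenvector. Thus $g_*$ and $Tg_*$ are independent, and so are the gradients of $m_0$ and $m_1$ at $g_*$.

Start the algorithm with $e_0=T^{-1}g$. By Lemma 2.1(c), $v_2$ is computed when

$$m_{-1},\qquad m_0,\qquad m_{-1}m_1-m_0^2,\qquad m_0m_2-m_1^2$$

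are all nonzero. None of these polynomials in $g$ vanishes identically, since near $g_*$ there are points with $m_0\neq0$ and points with $m_0=0\ne m_1$. We may therefore let $g\to g_*$ through points where all four are nonzero.

Along this sequence $e_0$ stays bounded, while $e_1=e_0-(m_{-1}/m_0)g$ tends to infinity. Furthermore $e_2=e_0+c_1g+c_2Tg$, and $g^TMe_2=0$ gives $m_{-1}+c_1m_0+c_2m_1=0$. Hence $|c_1|+|c_2|\to\infty$, and $\|e_2\|_2\to\infty$ by the independence of $g_*$ and $Tg_*$. So (ii) fails for $k=1$. □

## 3 The choice of the preconditioner

We return to (1) and (2), and put $S=AG^{-1}A^T$. For a positive semidefinite matrix $E$ we write $\|u\|_E=(u^TEu)^{1/2}$.

### 3.1 Regularized and inexact constraint blocks

In the next theorem, case (a) covers regularized factorizations, and case (b) covers the replacement of $S$ by a smaller approximation $S+R$. That such orderings yield a real positive spectrum is known [20], [9], [17]. We include the argument, together with bounds adapted to the reduced problem. The new conclusion is the estimate (15) for Algorithm 2.1.

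**Theorem 3.1** *Assume (A1), $G\succ0$, and one of the conditions*

*(a) $G\preceq H$ and $R\succeq0$;*

*(b) $0\preceq H\preceq G$ and $-S\prec R\preceq0$.*

*Let $E=\pm\operatorname{diag}(H-G,R)$, with the plus sign in case (a) and the minus sign in case (b). Then the eigenvalues of $T$ are real and positive. For every starting point, (D) holds with $\tau=1$, $\mathcal S=\mathbb R^{n+m}$ and $\lambda_\pm$ the extreme eigenvalues of $T$.*

*In case (a), if $R\preceq\zeta S$, $H\preceq hG$ and $Z^THZ\preceq\mu Z^TGZ$ with $\mu>1$, then*

$$\lambda_-\ge\big(1+\sqrt{\zeta h}\,\big)^{-2},\qquad\lambda_+\le\mu+\frac{\zeta h\mu^2}{(\mu-1)^2}.\tag{14}$$

*In both cases, whenever $v_{k+1}$ is computed,*

$$\min_{j\in\{k,k+1\}}\|v_j-v_*\|_E\le2\,\Gamma(\lambda_+)\sqrt\kappa\,\rho^k\,\|v_0-v_*\|_E.\tag{15}$$

*Under the conditions of Theorem 2.1, $\|\hat v_k-v_*\|_E$ satisfies the same bound without the factor $\Gamma(\lambda_+)$.*

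**Proof.** The matrix $P$ is nonsingular because $S+R\succ0$. We have $E=\pm(M-P)\succeq0$, and $ET=\mp M(I-T)$ is symmetric. On the null space of $E$ the matrix $T$ is the identity, and on the quotient it is self-adjoint with respect to $E$. Its eigenvalues are therefore real, and they are nonzero by (A1).

For $\lambda<0$ we have $H-\lambda G\succ0$. Hence $M-\lambda P$ is singular only if

$$\Sigma(\lambda)=(1-\lambda)^2A(H-\lambda G)^{-1}A^T-\lambda R$$

is singular. In case (a) this matrix is clearly positive definite. In case (b), $H-\lambda G\preceq(1-\lambda)G$ gives $\Sigma(\lambda)\succeq S-\lambda(S+R)\succ0$. So all eigenvalues are positive.

It follows that (D) holds for $\langle u,u'\rangle=u^TETu'$, and that

$$\lambda_-\|u\|_E^2\le\|u\|^2\le\lambda_+\|u\|_E^2.$$

The two error estimates now follow from Theorems 2.2 and 2.1 and from (4).

It remains to prove (14). For $0<\lambda<1$ we have $0\prec H-\lambda G\preceq hG$, so $\Sigma(\lambda)\succeq\big((1-\lambda)^2/h-\zeta\lambda\big)S$. An eigenvalue in this range must satisfy $(1-\lambda)^2\le\zeta h\lambda$. This implies $\lambda^{-1/2}\le1+\sqrt{\zeta h}$.

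Let now $\lambda>\mu$ be an eigenvalue with eigenvector $(x,y)$, so that

$$(H-\lambda G)x=(\lambda-1)A^Ty,\qquad(\lambda-1)Ax=\lambda Ry.$$

Then $x\neq0$. Normalize $\|x\|_G=1$ and put $\eta=\|x\|_H$. The two equations give $\eta^2-\lambda=\lambda y^TRy\ge0$.

Let $x'=G^{-1}A^TS^{-1}Ax$. Since $RS^{-1}R\preceq\zeta R$,

$$\|x'\|_G^2=\frac{\lambda^2}{(\lambda-1)^2}\,y^TRS^{-1}Ry\le\frac{\zeta\lambda(\eta^2-\lambda)}{(\lambda-1)^2}.$$

The vector $x-x'$ is the $G$-orthogonal projection of $x$ on the null space of $A$. Consequently $0<\eta-\sqrt\mu\le\sqrt h\,\|x'\|_G$, and in particular $\eta^2>\lambda$. Using the identity

$$(\eta-\sqrt\mu)^2-\Big(1-\frac\mu\lambda\Big)(\eta^2-\lambda)=\big(\eta\sqrt{\mu/\lambda}-\sqrt\lambda\big)^2,$$

we obtain $1-\mu/\lambda\le\zeta h\lambda/(\lambda-1)^2$. Therefore $\lambda-\mu\le\zeta h\lambda^2/(\lambda-1)^2\le\zeta h\mu^2/(\mu-1)^2$. □

Case (a) places no restriction on the size or the rank of $R$. If $H\succ G$, then (15) controls the whole primal error. If also $R\succ0$, it controls the multipliers too, and by the Remark in Section 2 the algorithm reaches $v_*$ without breakdown from almost every starting point.

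### 3.2 Obtaining the ordering

Assume only (A1), $G\succ0$ and $0\preceq R\preceq\zeta S$, with $m<n$. Let $\mu_1\le\mu_2$ be the extreme eigenvalues of $(Z^TGZ)^{-1}Z^THZ$, and fix $0<\gamma<\mu_1$.

A symmetric matrix that is positive definite on the null space of $A$ becomes positive definite when a sufficiently large multiple of $A^TA$ is added [6]. Hence $H+\sigma A^TA\succ\gamma G$ for some $\sigma\ge0$. Replace $H$ by $H+\sigma A^TA$ and $c$ by $c+\sigma A^Tb$, which leaves $v_*$ unchanged. Replace $P$ by

$$\begin{pmatrix}\gamma G&A^T\\ A&-R/\gamma\end{pmatrix}=\Delta P\Delta,\qquad\Delta=\operatorname{diag}(\gamma^{1/2}I,\gamma^{-1/2}I).$$

The factorization of $P$ is reused, and $A^TA$ need not be formed. Theorem 3.1(a) applies with the same $\zeta$, with $\mu=\mu_2/\gamma$, and with $h$ independent of $R$. For fixed $\gamma$ and $\sigma$, (14) yields

$$\kappa\le\mu_2/\gamma+O(\sqrt\zeta)\qquad(\zeta\to0).$$

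Thus, taking $\gamma$ close to $\mu_1$ and then $\zeta$ small, the bound approaches the condition number $\mu_2/\mu_1$ that governs the estimate in [3]. This construction requires a lower bound for $\mu_1$ and a sufficiently large $\sigma$.

### 3.3 The reduced Newton system

Theorem 3.2 of [3] concerns, with $R=0$, the matrices

$$M=\begin{pmatrix}Q&C^T&B^T\\ C&-F&0\\ B&0&0\end{pmatrix},\qquad P=\begin{pmatrix}D&C^T&B^T\\ C&-F&0\\ B&0&-R\end{pmatrix},$$

where $D,F\succ0$ and $B$ has full row rank. Let $R\succeq0$, and put

$$H=Q+C^TF^{-1}C,\qquad G=D+C^TF^{-1}C,\qquad A=B.$$

For $u=(x,F^{-1}Cx,z)$ we have

$$Mu=(Hx+A^Tz,\ 0,\ Ax),\qquad Pu=(Gx+A^Tz,\ 0,\ Ax-Rz).$$

These vectors $u$ form a $T$-invariant subspace, on which $T$ and the two quadratic forms coincide with those of (1) and (2). If the starting point satisfies the second block of equations, then $e_0$ lies in this subspace. The components $(x_k,z_k)$ are then the iterates of Algorithm 2.1 for (1) and (2). In particular, Theorem 3.1(a) applies whenever $Q\succeq D$, for every $F\succ0$ and with no condition on $Bx_0$.

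## 4 Examples

The examples use the blocks

$$M_0=\begin{pmatrix}h&1\\1&0\end{pmatrix},\qquad P_0=\begin{pmatrix}1&1\\1&-\zeta\end{pmatrix}.\tag{16}$$

The eigenvalues of $P_0^{-1}M_0$ are the roots of $(1+\zeta)t^2-(2+\zeta h)t+1$. After a permutation, any direct sum of such blocks and of unconstrained variables has the form (1), (2) with $G=I$.

**Example 4.1 (the constant in Theorem 2.2).** Let $\Lambda>1$ and $0<\lambda<1/\Lambda$. Take a first block with

$$\zeta=\frac1{\lambda\Lambda}-1,\qquad h=1+\frac{(1+\zeta)(\Lambda-1)(1-\lambda)}{\zeta}.$$

Its eigenvalues are $\lambda$ and $\Lambda$. Take a second block with $h=1$ and $\zeta=0$, on which $T=I$ and the seminorm vanishes. Theorem 3.1(a) applies, with $\lambda_+=\Lambda$.

In orthonormal eigenvector coordinates on the first block, $T$ is $J=\operatorname{diag}(\lambda,\Lambda)$. For $0<s<\Lambda$ let $f=(\sqrt{1-s/\Lambda},\sqrt{s/\Lambda})^T$, and let $q$ be a unit vector orthogonal to $f$. Choose $e_0$ equal to $J^{-1}q/(f^TJ^{-1}q)$ on the first block and to $(1,t)^T$ on the second. Modulo the second block, $V_1=\operatorname{span}\{q\}$ and $f_1=f$, so $\varepsilon_1=1$.

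The second block adds $1+2t$ to every moment $e_0^TMT^je_0$. The Gram determinants of order one are therefore nonconstant in $t$, and those of order two are nonzero at $t=-\frac12$. Hence $v_2$ is computed for all but finitely many $t$. Since $\delta_0-\nu_0=\langle Te_0,e_0\rangle>0$ does not depend on $t$, the step $\alpha_0$ takes all but finitely many real values.

Thus, modulo the second block, $e_1=f+\xi q$, where $\xi$ is arbitrary outside a finite set. This already shows that $\|e_1\|/\|e_0\|$ is unbounded. By (5), $e_2$ is a multiple of $f$, and (7) gives

$$e_2=\Big(1-\frac{f^TJf}{1+q^TJf/\xi}\Big)f.$$

As $\lambda\to0$, we have $f^TJf\to s$ and $|q^TJf|\to\sqrt{s(\Lambda-s)}$. With $X=\Gamma^2-1$, identity (9) gives

$$\max_{0<s<\Lambda}\left(\sqrt{\frac{s(\Lambda-s)}X}+\frac s{1+\Gamma}\right)=\frac\Lambda2\left(\frac1{1+\Gamma}+\sqrt{\frac1X+\frac1{(1+\Gamma)^2}}\right)=1.$$

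Choose the maximizing $s$. Let $\lambda\to0$ and $|\xi|\to\sqrt X$, with $\xi$ and $q^TJf$ of opposite signs. Then $1+q^TJf/\xi\to s/(1+\Gamma)$, so both $\|e_1\|$ and $\|e_2\|$ tend to $\Gamma(\Lambda)$.

**Example 4.2 (the order $\Lambda^{1/4}$ in Theorem 2.3).** Let $0<\theta<1$, and let $L$ be a unit lower bidiagonal matrix of large order with subdiagonal entries $-\theta$. On a set of unconstrained variables take $G=I$ and $H=2(1-\theta)^{-2}LL^T$, and let $r_0$ be the first coordinate vector. On these variables (D) holds with $\tau=1$, $\lambda_-=2$ and $\Lambda=8(1-\theta)^{-2}$.

An error $e$ with residual $r$ satisfies $\|e\|^2=r^T(I-H^{-1})r$, which lies between $\frac12\|r\|_2^2$ and $\|r\|_2^2$. The residual $r_j$ is $\theta^j$ times the $(j+1)$-st coordinate vector. Minimizing over affine combinations of the residuals gives, as soon as $\theta^{2i+2}\le\frac12$,

$$\varepsilon_i^2\le\Big(\sum_{j\le i}\theta^{-2j}\Big)^{-1}\le4(1-\theta)\theta^{2i}.$$

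Hence $\|e_j\|^2/\varepsilon_i^2\ge\theta^{4w}/(8(1-\theta))$ for $i\le j<i+2w$. As $\theta\to1$ we have $w(1-\theta)\to\pi/\sqrt2$. All the ratios $\|e_j\|/\varepsilon_i$ in this group therefore exceed a fixed positive multiple of $\Lambda^{1/4}$.

**Example 4.3 (growth of the error without the ordering).** Take two copies of (16) with $h=\frac12$ and any $0<\zeta\le\frac15$. Each has a nonreal eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge\frac78$. Let $z$ be a corresponding eigenvector, and put $\tilde z=(z,\mathrm iz)$.

On the sum of the two blocks, $\tilde z^TM\tilde z=0$ by construction, and $\tilde z^*M\tilde z=0$ because $\lambda\neq\bar\lambda$. So the real and imaginary parts of $\tilde z$ span a $T$-invariant plane on which the form of $M$ vanishes.

Add $N$ unconstrained variables whose Hessian $H_1$ is diagonal with distinct entries in $[\frac14,\frac13]$. Let $e_0$ have nonzero entries on these variables, and let it equal $\operatorname{Re}\tilde z$ on the two blocks.

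The scalars of Algorithm 2.1 are then those of ordinary conjugate gradients for $H_1$. Hence $v_N$ is computed, and the zeros of each $\varphi_k$ with $k\le N$ lie in $[\frac14,\frac13]$. Since $\tilde z^T\tilde z=0$,

$$\|e_k\|_2\ge|\varphi_k(\lambda)|\,\|\operatorname{Re}\tilde z\|_2\ge\Big(\frac{13}8\Big)^k\|\operatorname{Re}\tilde z\|_2,\qquad k\le N.$$

Here $H$ and $G$ are positive definite, the reduced condition number is at most $\frac43$, and the regularization is arbitrarily small. These properties alone therefore do not give an estimate valid for all starting points. After the scaling of Section 3.2 with $\gamma=\frac15$ and $\sigma=0$, Theorem 3.1 applies to the same system.

## References

[1] A. Altman and J. Gondzio, Regularized symmetric indefinite systems in interior point methods for linear and quadratic optimization, *Optim. Methods Softw.*, 11–12, 1999, 275–302.

[2] R. E. Bank and T. F. Chan, An analysis of the composite step biconjugate gradient method, *Numer. Math.*, 66, 1993, 295–319.

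[3] S. Bonettini, V. Ruggiero and F. Tinti, On the solution of indefinite systems arising in nonlinear optimization, Dipartimento di Matematica, Università di Ferrara.

[4] J. H. Bramble and J. E. Pasciak, A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems, *Math. Comp.*, 50, 1988, 1–17.

[5] T. Chen and G. Meurant, Near-optimal convergence of the full orthogonalization method, *Electron. Trans. Numer. Anal.*, 60, 2024.

[6] G. Debreu, Definite and semidefinite quadratic forms, *Econometrica*, 20, 1952, 295–300.

[7] M. Derevyagin and V. Derkach, Convergence of diagonal Padé approximants for a class of definitizable functions, arXiv:0809.2391, 2008.

[8] D. di Serafino and D. Orban, Constraint-preconditioned Krylov solvers for regularized saddle-point systems, *SIAM J. Sci. Comput.*, 43, 2021; arXiv:1910.02552.

[9] C. R. Dohrmann and R. B. Lehoucq, A primal-based penalty preconditioner for elliptic saddle point systems, *SIAM J. Numer. Anal.*, 44, 2006, 270–282.

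[10] N. I. M. Gould, M. E. Hribar and J. Nocedal, On the solution of equality constrained quadratic programming problems arising in optimization, *SIAM J. Sci. Comput.*, 23, 2001, 1376–1395.

[11] N. I. M. Gould, D. Orban and T. Rees, Projected Krylov methods for saddle-point systems, *SIAM J. Matrix Anal. Appl.*, 35, 2014, 1329–1343.

[12] C. Greif, J. Liesen and J. Ramme, On Bramble–Pasciak-type preconditioners and their properties, arXiv:2611.34379, 2026.

[13] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards*, 49, 1952, 409–436.

[14] J. Liesen and B. N. Parlett, On nonsymmetric saddle point matrices that allow conjugate gradient iterations, *Numer. Math.*, 108, 2008, 605–624.

[15] L. Lukšan and J. Vlček, Indefinitely preconditioned inexact Newton method for large sparse equality constrained non-linear programming problems, *Numer. Linear Algebra Appl.*, 5, 1998, 219–247.

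[16] M. Rozložník and V. Simoncini, Krylov subspace methods for saddle point problems with indefinite preconditioning, *SIAM J. Matrix Anal. Appl.*, 24, 2002, 368–391.

[17] J. Schöberl and W. Zulehner, Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems, *SIAM J. Matrix Anal. Appl.*, 29, 2007, 752–773.

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[19] L. Zhou and H. F. Walker, Residual smoothing techniques for iterative methods, *SIAM J. Sci. Comput.*, 15, 1994, 297–312.

[20] W. Zulehner, Analysis of iterative methods for saddle point problems: a unified approach, *Math. Comp.*, 71, 2002, 479–505.
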